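# How Powerful Can a Single Convex Penalty Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized least squares is normally run with one convex penalty, and only the tuning parameter changes with the sample size. Yang (2007) showed that the rates of an arbitrary regression procedure can be matched by averaging sparse models that are rebuilt at each sample size. We ask whether a single convex penalty can do the same under random design. It can, but at rates faster than $n^{-1/2}$ it has to fit the noise. We give a class, learnable at the rate $(\log n)^3/n$, on which every convex penalty, however tuned, has either squared error or overfit at least $n^{-1/2-o(1)}$. Conversely, for any procedure, one convex penalty attains all its polynomial rates, with a logarithmic loss at the parametric rate. For the rates faster than $n^{-1/2}$, an overfit of $n^{-1/2+o(1)}$ suffices. A consequence for sparse estimation is also given.

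## 1 Introduction

Many regression methods, including ridge regression, smoothing splines and the Lasso on a given dictionary, minimize

$$\frac1n\sum_{i=1}^n (Y_i-g(X_i))^2+\lambda J(g). \tag{1}$$

The convex penalty $J$ is chosen once, and the amount of data affects only the choice of $\lambda$. It is natural to ask what is lost by restricting attention to this form.

Yang (2007) provides a benchmark. He bounded the metric entropy of the set of functions that an arbitrary procedure estimates with a prescribed accuracy at all sample sizes. He deduced that averaging sparse models reproduces every polynomial rate of that procedure, up to a logarithm at the rate $1/n$. His approximation systems change with the sample size. Our question is whether one convex $J$ can replace all of them.

The answer involves the *overfit* of an estimator, the amount by which its training error falls below that of the true regression function. Up to the rate $n^{-1/2}$, a single convex penalty can match a given rate with an overfit comparable to the risk, apart from logarithms. Faster rates can still be matched, but the overfit then cannot in general be brought below $n^{-1/2}$, up to factors $n^{o(1)}$. This obstruction disappears if the penalty may be nonconvex, and also if it may change with $n$.

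Earlier negative results on convex methods treat one sample size at a time. Lecué and Mendelson (2009) showed that least squares over the convex hull of a dictionary is suboptimal for aggregation. Zhang, Wainwright and Jordan (2017) proved an $n^{-1/2}$ lower bound for coordinate-separable penalties in sparse regression. Celentano and Montanari (2022) and Tan, Yang and Rush (2026) studied the gap between convex penalization and Bayesian benchmarks when the dimension is proportional to $n$. Our lower bound covers all convex penalties and all tuning rules, and it comes from a conflict between different sample sizes.

On the positive side, code-length penalties (Barron and Cover (1991)) are fixed but not convex, and Q-aggregation (Lecué and Rigollet (2014)) is convex but alters the loss. Overfitting is known to be harmless in some problems (Bartlett et al. (2020)) and necessary in some high-dimensional linear models (Cheng, Duchi and Kuditipudi (2022)). In our example the problem itself requires no overfitting. The need is created by the form (1).

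Section 2 constructs convex penalties that work for a limited range of sample sizes. Section 3 proves the lower bound, and Section 4 derives its consequence for sparsity. Section 5 constructs a single convex penalty that matches a given procedure.

## 2 Convex penalties for one sample size at a time

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with $Y_i=f(X_i)+\varepsilon_i$, where $\varepsilon_i$ is standard normal and independent of $X_i$. The design distribution $P_X$ is a known distribution without atoms on a standard Borel space $\mathcal X$. Functions are measurable and defined at every point. The $L_2(P_X)$ norm is $\|\cdot\|$, and a procedure $\delta$ with estimators $\hat f_n$ has risk $R(f;n;\delta)=E\|\hat f_n-f\|^2$. Write

$$|h|_n^2=\sum_{i=1}^n h(X_i)^2,\qquad |Y-g|_n^2=\sum_{i=1}^n(Y_i-g(X_i))^2,\qquad \xi_n(h)=\sum_{i=1}^n\varepsilon_ih(X_i).$$

The overfit of $g$ is

$$\Delta_n(g)=\frac{|Y-f|_n^2-|Y-g|_n^2}{n}=\frac{2\xi_n(g-f)-|g-f|_n^2}{n}.$$

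The letter $C$ denotes absolute constants that may change from line to line. For functions $g_j$ and a probability vector $\beta$, put $g_\beta=\sum_j\beta_jg_j$.

THEOREM 1: *Let $g_1,\dots,g_M$ be bounded by $A\ge1$, let $L_j\ge1$ satisfy $\sum_je^{-L_j}\le1$, and let $N\ge1$. There are nonrandom weights $w_j$, with $\min_jw_j=0$ and*

$$w_j-w_i\le CA\left(\sqrt{NL_j}\,\|g_j-g_i\|+AL_j\right)\quad\text{for all } i,j, \tag{2}$$

*that have the following property. Let $N/2\le n\le N$ and $\|f\|_\infty\le A$. Let $\hat B$ be the set of probability vectors that minimize $|Y-g_\beta|_n^2+\theta\sum_jw_j\beta_j$ for some $\theta\in[1,2]$. Then*

$$E\sup_{\beta\in\hat B}\left(\|g_\beta-f\|^2+\Delta_n(g_\beta)_+\right)\le C\min_j\left(\|g_j-f\|^2+\frac{A^2L_j}{n}\right). \tag{3}$$

No condition is placed on the correlations among the $g_j$. The weights come from the variational problem of semi-discrete optimal transport (Aurenhammer, Hoffmann and Aronov (1998)). The localization argument is of the kind used by Lecué and Mendelson (2018).

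We use four standard facts (Boucheron, Lugosi and Massart (2013), Chapters 3, 5, 6, 11 and 12).

(a) A $b$-Lipschitz function $F$ of a standard normal vector has variance at most $b^2$, and $P(|F-EF|>b\sqrt{2u})\le2e^{-u}$.

(b) Call a function $Z\ge0$ of independent variables self-bounding if there are $Z_i$, not depending on the $i$th variable, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then $P(|Z-EZ|>\sqrt{2uEZ}+u)\le2e^{-u}$.

(c) If $\psi(x,\cdot)$ is $b$-Lipschitz for all $x$, symmetrization and contraction give
$$E\sup_h\sum_{i=1}^n\left[\psi(X_i,h(X_i))-E\psi(X_i,h(X_i))\right]\le Cb\,E\sup_h\xi_n(h).$$

(d) Let $W=\sup_\ell\sum_{i\le n}[\ell(X_i)-E\ell(X_i)]$, over a separable class that contains $0$ and has $\|\ell\|_\infty\le b$ and $n\|\ell\|^2\le s^2$. Talagrand's inequality gives $P(W>2EW+C(s\sqrt u+bu))\le e^{-u}$.

LEMMA 1: *Let $\mathcal H$ be a compact subset of a finite-dimensional function space, with $0\in\mathcal H$. Suppose $\|h\|_\infty\le2A$ and $n\|h\|^2\le t$ on $\mathcal H$, and let $U=\sup_{\mathcal H}\xi_n(h)$. For $u\ge1$, with probability at least $1-6e^{-u}$,*
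$$|U-EU|\le\tfrac12EU+C(\sqrt{tu}+Au).$$

PROOF: Let $G=E(U\mid X_1,\dots,X_n)$ and $V=\sup_{\mathcal H}|h|_n^2$. Define $G_i$ like $G$, with the $i$th term omitted. Jensen's inequality gives $G_i\le G$. If $h^*$ attains $U$, then $G-G_i\le E(\varepsilon_ih^*(X_i)\mid X_1,\dots,X_n)$. These bounds are each at most $2A$ and sum to $G$. So $G/(2A)$ is self-bounding, and in the same way so is $V/(4A^2)$.

By (c), $EV\le t+CA\,EU$. By (b) and (a), with probability at least $1-6e^{-u}$,
$$|G-EU|\le\sqrt{4Au\,EU}+2Au,\qquad V\le C(t+A\,EU+A^2u),\qquad |U-G|\le\sqrt{2uV}.$$
Hence $|U-EU|\le C(\sqrt{Au\,EU}+\sqrt{tu}+Au)$, and the arithmetic-geometric mean inequality gives the claim.

PROOF OF THEOREM 1: Let $\pi_j$ be the probabilities proportional to $e^{-L_j}$, and consider
$$\Psi(v)=\sum_j\pi_jv_j+E\max_j\left(\xi_N(g_j)-v_j\right),\qquad v\in\mathbb R^M.$$
This continuous function is unchanged when a constant is added to all coordinates. When $\min_jv_j=0$, it is at least $\sum_j\pi_jv_j$. It therefore has a minimizer $v$ with $\min_jv_j=0$. The one-sided derivative obtained by decreasing $v_j$ is nonnegative, so
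$$P\left(j\text{ attains }\max_i(\xi_N(g_i)-v_i)\right)\ge\pi_j\ge e^{-L_j}.$$
Set $w=cv$, with $c>0$ to be chosen.

Fix $j$. Write $L=L_j$, $h_\beta=g_\beta-g_j$ and $D(\beta)=\sum_iw_i\beta_i-w_j$. With probability at least $e^{-L}$,

$$c\,\xi_N(h_\beta)\le D(\beta)\quad\text{for all }\beta. \tag{4}$$

Since $6e^{-2}<1$, this event intersects any event supplied by Lemma 1 with $u=L+2$. Taking $\mathcal H=\{0,-h_\beta\}$ yields the nonrandom inequality

$$D(\beta)\ge-Cc\left(\sqrt{NL}\,\|h_\beta\|+AL\right). \tag{5}$$

Next let $B_t=\{\beta:n\|h_\beta\|^2\le t,\ D(\beta)\le t\}$ and $U=\sup_{B_t}\xi_n(h_\beta)$. On the event (4), $\sup_{B_t}\xi_N(h_\beta)\le t/c$. Jensen's inequality and Lemma 1 therefore give

$$EU\le E\sup_{B_t}\xi_N(h_\beta)\le 2t/c+C(\sqrt{tL}+AL). \tag{6}$$

Put $\ell_\beta=(g_\beta-f)^2-(g_j-f)^2$ and $W=\sup_{B_t}\sum_{i\le n}[E\ell_\beta(X_i)-\ell_\beta(X_i)]$. The value $\ell_\beta(x)$ is bounded by $4A^2$, and it is a $4A$-Lipschitz function of $h_\beta(x)$ that vanishes at zero. By (c), (d), Lemma 1 and (6), for $u\ge1$, with probability at least $1-7e^{-u}$,
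$$W+2U\le C_1A\left(t/c+\sqrt{t(L+u)}+A(L+u)\right),$$
where $C_1$ is absolute. Choose $c=4C_1A$. Then (5) gives (2).

Let $a=n\|g_j-f\|^2$ and $t=C_2(a+A^2(L+u))$, with $C_2$ a large absolute constant. On the last event we have $W+2U\le t/2$. We also have $2\sqrt{ta}\le t/8$ and, by (5), $D\ge-t/16$ on $B_t$. For $\beta\in B_t$, the penalized criterion minus its value at the $j$th vertex equals
$$\sum_{i\le n}\ell_\beta(X_i)-2\xi_n(h_\beta)+\theta D(\beta)\ \ge\ n\|h_\beta\|^2+\theta D(\beta)-2\sqrt{ta}-W-2U.$$
This is at least $t/4$ whenever $\max(n\|h_\beta\|^2,D(\beta))=t$. If a minimizer lay outside $B_t$, the segment joining it to the $j$th vertex would contain such a point, which contradicts convexity. Hence $\hat B\subset B_t$.

For $\beta\in B_t$, on the same event,
$$n\|g_\beta-f\|^2\le2t+2a,\qquad n\Delta_n(g_\beta)\le n\Delta_n(g_j)+2\sqrt{ta}+W+2U\le n\Delta_n(g_j)+t.$$
Given the design, $n\Delta_n(g_j)$ is at most the square of a standard normal variable. Integrating the tail bound over $u$ proves (3), and with it Theorem 1.

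## 3 How well can a single convex penalty do without fitting the noise?

Let $\{K_t:t\in\mathbb R\}$ be convex sets of functions with $K_s\subset K_t$ for $s\le t$. A *fit on the path* is a function that minimizes $|Y-g|_n$ over some $K_t$.

Every minimizer $\hat f$ of (1) over the domain of $J$ is such a fit: take $K_t=\{J\le t\}$ and $t=J(\hat f)$. A statement about all fits on the path thus covers every way of choosing $\lambda$, including cross-validation and oracle choices that use $f$. Put
$$\rho_n=n^{-1/2}e^{-3\sqrt{\log n}}.$$

THEOREM 2: *There is a class $\mathcal F$ of functions bounded by $2$ with the following properties.*

*(i) For one nonconvex penalty $J$ and $\lambda=1/n$, the minimizer of (1) satisfies, for all $n\ge1$,*
$$\sup_{f\in\mathcal F}E\left(\|\hat f_n-f\|^2+\Delta_n(\hat f_n)_+\right)\le\frac{C(\log 2n)^3}{n}.$$

*(ii) For every nested family of convex sets, there are an $f\in\mathcal F$ and an infinite set $\mathcal N$ of sample sizes such that, with probability tending to one along $\mathcal N$, every fit $\hat f$ on the path satisfies*
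$$\max\left(\|\hat f-f\|^2,\ \Delta_n(\hat f)\right)\ge\rho_n.$$

REMARKS:

1. No continuity, symmetry or separability of the penalty is assumed, and the function $f$ in (ii) does not depend on $n$.

2. Theorem 1, applied to the truncations defined below, gives the bound in (i) for convex penalties that change with $n$. So (ii) requires the penalty to be both convex and fixed.

3. The proof plays two familiar failures of least squares against each other. One comes from taking convex hulls (Lecué and Mendelson (2009)). The other comes from classes that are too rich at fine scales (compare Birgé and Massart (1993)). Nestedness forces one of the two to occur.

PROOF: *The class.* Since $P_X$ has no atoms, there are orthonormal functions $\phi_1,\phi_2,\dots$ with values $\pm1$. For each $l\ge1$ there is also a partition of $\mathcal X$ into $4^l$ cells of equal probability, called the cells of order $l$. Let
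$$H_l=\{0\}\cup\{\pm2^{-l}\phi_j:\ j\le2^{l^2}\},$$
and let $S_l$ consist of the indicators of unions of at most $l$ cells of order $l$, including the zero function. Define
$$\mathcal F=\Big\{\sum_{l\ge1}h_l+\sup_{l\ge1}s_l:\ h_l\in H_l,\ s_l\in S_l\Big\}.$$
The set where $\sup_ls_l=1$ has probability at most $\sum_ll4^{-l}=4/9$.

The *truncation* of $f$ at $l$ is obtained by setting all components beyond $l$ to zero. Its distance from $f$ is at most
$$2^{-l}+\Big(\sum_{i>l}i4^{-i}\Big)^{1/2}\le\tau_l:=2\sqrt l\,2^{-l}.$$
There are at most $e^{Cl^3}$ truncations at $l$.

*Proof of (i).* This is the usual code-length argument (compare Barron and Cover (1991)). Give the truncations lengths $L(g)\ge1$ with $\sum_ge^{-L(g)}\le1$, such that $L(g)\le Cl^3$ for truncations at $l$. Let $J=8L$ on the truncations and $J=\infty$ elsewhere. Since $\|g-f\|_\infty\le4$, there is an absolute $c>0$ with
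$$Ee^{n\Delta_n(g)/4}=\left(Ee^{-(g-f)^2(X_1)/8}\right)^n\le e^{-cn\|g-f\|^2}.$$
Hence $Z=\log\sum_g\exp\{n\Delta_n(g)/4+cn\|g-f\|^2-L(g)\}$ satisfies $Ee^Z\le1$, and
$$n\Delta_n(\hat f_n)+4cn\|\hat f_n-f\|^2\le4L(\hat f_n)+4Z.$$

Let $g$ be the truncation of $f$ at $\lceil\log_2 2n\rceil$, and let $Q=8L(g)-n\Delta_n(g)$. Optimality gives $0\le8L(\hat f_n)\le n\Delta_n(\hat f_n)+Q$. Therefore
$$n\Delta_n(\hat f_n)+8cn\|\hat f_n-f\|^2\le Q+8Z,\qquad n\Delta_n(\hat f_n)\ge-Q.$$
Since $E|Q|\le C(\log2n)^3$ and $EZ_+\le1$, assertion (i) follows.

*Choice of $f$ for (ii).* Put $n_l=4^{l^2}$ and $\eta_l^2=2^{-(l+2)^2}$. Define
$$T(f,\eta)=\{t:\ K_t\text{ contains some }g\text{ with }\|g-f\|\le\eta\}.$$
These sets are closed upward in $\mathbb R$, so any two of them are comparable by inclusion.

We choose the components of $f$ in stages, starting from $h_1=s_1=0$. Suppose they have been chosen up to index $a$. Let $b$ be the resulting truncation and let $m=3n_a$. For $a\le l\le m$, let $\mathcal F_l$ be the finite set of members of $\mathcal F$ that continue the chosen components as follows:

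- $h_i=0$ for $a<i\le l$, while $h_i$ is arbitrary for $l<i\le m$;
- $s_i=0$ for $a<i<m$, while $s_m$ is arbitrary;
- all components beyond $m$ are zero.

By comparability, there is an $f_l\in\mathcal F_l$ with
$$T_l:=\bigcap_{g\in\mathcal F_l}T(g,\eta_l)=T(f_l,\eta_l).$$
Again by comparability, one of two cases holds.

- **Case 1:** $T_l\subset T_{l-1}$ for some $a<l\le m$. Select such an $l$.
- **Case 2:** $T_a\subset T_{a+1}\subset\dots\subset T_m$. Select $l=a$.

Adopt the components of $f_l$ up to an index $a'>m$ with $\tau_{a'}\le\eta_l/2$, and begin the next stage at $a'$. This defines $f\in\mathcal F$. At every stage,

$$\|f-f_l\|\le\eta_l/2,\qquad\|f-b\|\le\tau_a. \tag{7}$$

Let $\mathcal N$ consist of the selected sample sizes $n_l$.

We claim that, for $n=n_l$ and each fixed $t\in T_l$, with probability $1-o(1)$ the set $K_t$ contains a function $g$ with $\Delta_n(g)\ge\rho_n$. Here and below, limits are taken along the stages and are uniform in $t$.

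*The claim in Case 1.* Write $r=2^{-l}$, $M=2^{l^2}=\sqrt n$ and $\eta=2\eta_{l-1}$. The functions $f_l\pm r\phi_j$, $j\le M$, belong to $\mathcal F_{l-1}$, and $t\in T_{l-1}$. By (7), $K_t$ contains nonrandom functions
$$f\pm r\phi_j+e_{j,\pm},\qquad\|e_{j,\pm}\|\le\eta.$$
Let $\sigma_j$ be the sign of $\xi_n(\phi_j)$. By convexity, $K_t$ contains $g=f+p+q$, where
$$p=\frac rM\sum_{j\le M}\sigma_j\phi_j,\qquad q=\frac1M\sum_{j\le M}e_{j,\sigma_j}.$$
We have
$$n\Delta_n(g)\ge2\xi_n(p)-2|\xi_n(q)|-2|p|_n^2-2|q|_n^2.$$

Let $\Gamma$ be the $M\times M$ matrix with entries $n^{-1}\sum_i\phi_j(X_i)\phi_k(X_i)$. The squared Frobenius norm of $\Gamma-I$ has mean at most $M^2/n=1$, so $E\|\Gamma\|_{\rm op}\le2$. Given the design,
$$\frac{\xi_n(p)}{r\sqrt n}=\frac1M\sum_{j\le M}\frac{|\xi_n(\phi_j)|}{\sqrt n}$$
has mean $\sqrt{2/\pi}$ and, by (a), variance at most $\|\Gamma\|_{\rm op}/M$. It therefore tends to $\sqrt{2/\pi}$ in probability.

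The other terms are bounded in mean, those involving $q$ by summing over both signs:
$$E|p|_n^2\le\frac{2nr^2}{M}=2r^2\sqrt n,\qquad E|q|_n^2\le2n\eta^2=4r^2\sqrt n,\qquad E|\xi_n(q)|\le2\eta\sqrt n.$$
All three are $o(r\sqrt n)$. Since $2\sqrt{2/\pi}>1$, we obtain $\Delta_n(g)\ge r/\sqrt n\ge\rho_n$ with probability $1-o(1)$.

*The claim in Case 2.* Let $\mathcal X_0$ be the set where $s_1=\dots=s_a=0$, so that $P_X(\mathcal X_0)\ge5/9$. The members of $\mathcal F_m$ are the functions $b_s=b+s1_{\mathcal X_0}$ with $s\in S_m$. Since $t\in T_m$, the set $K_t$ contains nonrandom functions $g_s$ with $\|g_s-b_s\|\le\eta_m$.

Consider only those $s$ that use at most $n$ cells. As $m=3n$,
$$E\max_s\frac{|g_s-b_s|_n^2}{n}\le(4^m+1)^n\eta_m^2\le2^{6n^2+n-9n^2}\to0.$$
With probability at least $1-n^24^{-m}$, the design points lie in different cells of order $m$. On this event, let $s$ indicate the cells of those $X_i$ for which $\varepsilon_i>1$. Then
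$$g_s(X_i)-f(X_i)=p_i+q_i,\qquad p_i=1\{X_i\in\mathcal X_0,\ \varepsilon_i>1\},$$
where $n^{-1}\sum_iq_i^2\to0$ in probability, by the preceding bound and (7). Since $2\varepsilon_ip_i-p_i^2\ge p_i$, the Cauchy-Schwarz inequality gives
$$\Delta_n(g_s)\ge\frac1n\sum_ip_i-o_P(1)\ge\frac59P(\varepsilon_1>1)-o_P(1).$$
This proves the claim.

*Conclusion.* If $T_l$ is nonempty, take a nonincreasing sequence $t_i\in T_l$ such that every member of $T_l$ is at least some $t_i$. By Fatou's lemma, with probability $1-o(1)$ the event in the claim occurs for infinitely many $i$. By nestedness, every $K_t$ with $t\in T_l$ then contains a function with overfit at least $\rho_n$. Every least squares fit in such a $K_t$ has at least this overfit.

If $t\notin T_l$, then by (7) all members of $K_t$ are at distance more than $\eta_l/2$ from $f$. Finally, $\eta_l^2/4=2^{-l^2-4l-6}\ge\rho_{n_l}$ for $l\ge6$. Theorem 2 is proved.

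## 4 Implications for sparse estimation

The estimator in Theorem 2(i) is a single element of a countable dictionary. Convex penalties are often used in the hope of obtaining a similarly sparse fit. The next result shows that a fixed convex penalty cannot always deliver both sparsity and accuracy.

COROLLARY 1: *Let $J$ be convex, let $\lambda_n>0$ be nonrandom, and let $\hat f_n$ be a measurable minimizer of (1), defined for all data. Suppose that for every $f$ in the class $\mathcal F$ of Theorem 2, its risk is $O(n^{-\gamma})$ for some $\gamma>1/2$. Given any countable dictionary, let $\hat s_n$ be the smallest number of its elements whose span contains $\hat f_n$. Then for some $f\in\mathcal F$ and infinitely many $n$,*
$$E\hat s_n\ge\tfrac14\sqrt n\,e^{-3\sqrt{\log n}}.$$

REMARK: The corollary applies in particular to the Lasso with any fixed countable dictionary and any fixed weights. The proof uses the link between sparsity and degrees of freedom, which is familiar for the Lasso (Tibshirani and Taylor (2012)).

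PROOF: Take $f$ and $\mathcal N$ from Theorem 2(ii), applied to the sublevel sets of $J$. By Markov's inequality, $P(\|\hat f_n-f\|^2\ge\rho_n)\to0$. Hence, along $\mathcal N$,

$$E\,\Delta_n(\hat f_n)_+\ge(1-o(1))\rho_n. \tag{8}$$

Fix the design and identify $f$ with its vector of values. Let $\mu(y)\in\mathbb R^n$ be the fitted vector for the response $y$. Adding the optimality conditions at $y$ and $y'$ gives, in the Euclidean norm,
$$\langle y-y',\mu(y)-\mu(y')\rangle\ge|\mu(y)-\mu(y')|^2.$$
In particular, $\mu$ is 1-Lipschitz.

Put $b=\mu(f)-f$, $d=\mu(f+\varepsilon)-\mu(f)$ and $S=\langle\varepsilon,d\rangle\ge|d|^2$. Using $|b+d|^2\ge|b|^2/2-|d|^2$, we get
$$n\Delta_n(\hat f_n)\le3S+2\langle\varepsilon,b\rangle-|b|^2/2\le3S+2\zeta^2,$$
where $\zeta$ is standard normal. By the identity of Stein (1981), $ES=E\operatorname{div}\mu(Y)$.

For a fixed subspace $V$, the Jacobian of $\mu$ has range in $V$ almost everywhere on $\{\mu\in V\}$, because a Lipschitz function has derivative zero almost everywhere on its zero set. Only countably many subspaces are spanned by finitely many dictionary vectors, and the Jacobian has norm at most one. Thus $\operatorname{div}\mu(Y)\le\hat s_n$ almost surely.

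It follows that $nE\Delta_n(\hat f_n)_+\le3E\hat s_n+2$. Together with (8), this proves Corollary 1.

## 5 A convex penalty that matches any given procedure

Theorem 2 leaves room for a convex penalty that is accurate while fitting some noise. We now show that such a penalty always exists, and that the overfit required by Theorem 2 is essentially enough.

THEOREM 3: *Let $\delta$ be any regression procedure and let $A\ge1$.*

*(i) There are a convex penalty $J$, depending on neither $n$ nor the data, and nonrandom $\lambda_n>0$, such that (1) has a minimizer almost surely and the following holds. Suppose $\|f\|_\infty\le A$ and $R(f;n;\delta)\le C_0n^{-\gamma}$ for all $n$, where $0<\gamma\le1$. Then any measurable minimizer $\hat f_n$ satisfies, for $n\ge2$,*

$$E\|\hat f_n-f\|^2\le\begin{cases}C'n^{-\gamma},&\gamma<1,\\ C'n^{-1}\log n,&\gamma=1.\end{cases} \tag{9}$$

*(ii) Given $0<\kappa\le1/2$, one can instead choose $J$ and $\lambda_n$ so that, whenever $\gamma\ge\kappa$, (9) holds and*
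$$E\,\Delta_n(\hat f_n)_+\le C'n^{-\kappa}(\log n)^3.$$

*Here $C'$ depends only on $A$, $C_0$, $\gamma$ and $\kappa$.*

REMARKS:

1. Neither $J$ nor $\lambda_n$ depends on $C_0$ or $\gamma$. The rates (9) are those of Theorem 3 in Yang (2007). Unlike that theorem, ours takes $A$, $P_X$ and the noise level as known. We make no claim about computation.

2. Take $\kappa=1/2$ and the procedure of Theorem 2(i). One convex penalty then attains every rate $n^{-\gamma}$, $\gamma<1$, on $\mathcal F$, with overfit $O(n^{-1/2}(\log n)^3)$. The exponent $1/2$ in Theorem 2 is therefore exact. We have not determined the optimal subpolynomial factor.

3. The penalty lets the fit include small spikes at the design points. That spikes can act as a regularizer is known from work on benign overfitting (Haas et al. (2023)). Here they have another use. The benefit of a spike budget grows like $\sqrt n$, which lets a fixed penalty discard the weights meant for smaller samples. For $\kappa=1/2$, the squared heights of all the spikes sum to $O((\log n)^6)$ with high probability.

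PROOF: *The dictionary.* This step follows Yang (2007), who builds on Yang and Barron (1999). Let $\tilde f_i$ be the estimators of $\delta$, with $\tilde f_0=0$. For integers $l\ge0$ and $m\ge1$, put $n=2^l$ and
$$\mathcal F_{l,m}=\Big\{f:\ \|f\|_\infty\le A,\ \sum_{i=0}^{n-1}R(f;i;\delta)\le m\Big\}.$$
Consider the joint law under which the design is unchanged and $Y_i$, given the past and $X_i$, is normal with mean $\tilde f_{i-1}(X_i)$ and variance one. For $f\in\mathcal F_{l,m}$, the Kullback-Leibler divergence of the law of the data from this law is $\frac12\sum_{i<n}R(f;i;\delta)\le m/2$. Also, $n^{-1}\sum_{i<n}\tilde f_i$ has risk at most $m/n$.

Take any finite subset of $\mathcal F_{l,m}$ whose points are more than $4\sqrt{m/n}$ apart. Choosing the point nearest to this average identifies the truth with error probability at most $1/4$. By Fano's inequality, the logarithm of the size of the subset is at most $\frac43(m/2+\log2)\le1.6m$.

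For each $(l,m)$ take a maximal such subset, and give its elements length $L=3(m+l)$. Add the zero function with length $1$, and use the smallest length when a function is repeated. This gives a countable set $G$ with $\sum_Ge^{-L(g)}\le1$. If $f$ is as in the theorem, then for every $l$ there is a $g^{(l)}\in G$ with

$$2^l\|f-g^{(l)}\|^2+L(g^{(l)})\le C'B_l, \tag{10}$$

where $B_l=2^{l(1-\gamma)}$ if $\gamma<1$, and $B_l=l+1$ if $\gamma=1$.

*The levels.* For $k\ge4$, put $d_k=2^{k/2}/k$ in part (i) and $d_k=k^22^{k(1/2-\kappa)}$ in part (ii). In both cases $d_k\ge1$ is nondecreasing and $d_k=o(2^{k/2})$. Let $G_k$ consist of the $g\in G$ that can be reached by a chain $0=g_0,g_1,\dots,g_p=g$ in $G$, $p\ge0$, with

$$\sum_{i=1}^p\left(\sqrt{L(g_i)}\,\|g_i-g_{i-1}\|+2^{-k/2}L(g_i)\right)\le d_k. \tag{11}$$

The sets $G_k$ increase with $k$, and all members of such a chain lie in $G_k$. Since $L\le2^{k/2}d_k$ on $G_k$, we have $\log|G_k|=o(2^k)$.

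For the chain $0,g^{(0)},\dots,g^{(k)}$, (10) bounds the sum in (11) by
$$C'\sum_{l\le k}2^{-l/2}B_l=O\big(k2^{k(1/2-\gamma)_+}\big).$$
This is $o(d_k)$ for the permitted values of $\gamma$. So $g^{(k)}\in G_k$ for large $k$.

Let $w_k$ be the weights of Theorem 1 for $G_k$ and $N=2^{k+1}$. Comparing the zero function with an element of weight zero in (2) gives $w_k(0)\le CA^22^{k/2}$. Summing (2) along chains then gives $\max w_k\le CA^22^{k/2}d_k$. Define $r_3=0$ and
$$r_k=r_{k-1}+4\cdot2^{-k/2}(1+\max w_k).$$
Then

$$2^{-k/2}r_k=O(1/k)\ \text{ in part (i)},\qquad 2^{-k/2}r_k=O(k^32^{-k\kappa})\ \text{ in part (ii)}. \tag{12}$$

*The penalty.* Let $\Lambda_3=1$ and choose $\Lambda_k$ recursively so that

$$\Lambda_k/\Lambda_{k-1}>1+8A2^{k/2}\left(2A2^{k/2}+r_k\right). \tag{13}$$

For a probability vector $\beta$ on the pairs $(k,g)$ with $k\ge4$ and $g\in G_k$, put
$$g_\beta=\sum\beta_{k,g}\,g,\qquad r(\beta)=\sum\beta_{k,g}\,r_k,\qquad p(\beta)=\sum\beta_{k,g}\,\Lambda_k(1+w_k(g)).$$
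With $\|u\|_*^2=\sum_{x\in\mathcal X}u(x)^2$, define
$$J(h)=\inf\{p(\beta):\ p(\beta)<\infty,\ \|h-g_\beta\|_*\le r(\beta)\}.$$
The constraint is jointly convex in $(h,\beta)$ and $p$ is linear, so $J$ is convex. A function with finite $\|\cdot\|_*$ has countable support, so the constraint implies $h=g_\beta$ almost everywhere.

By (13), $\Lambda_k/(1+r_k)\to\infty$. Hence the sublevel sets of $p$ are compact in $\ell_1$, and $r(\beta)$ and $g_\beta$ are continuous on them. Since $\|\cdot\|_*$ is lower semicontinuous under pointwise convergence, the infimum defining $J$ is attained whenever it is finite.

For $2^k\le n<2^{k+1}$, take $\lambda_n=1/(n\Lambda_k)$. For $n<16$, any positive value will do. The design points are almost surely distinct, so minimizing (1) amounts to minimizing
$$F(\beta)=\big(|Y-g_\beta|_n-r(\beta)\big)_+^2+n\lambda_n\,p(\beta).$$
By compactness a minimizer exists, and every minimizer of (1) corresponds to a minimizer $\hat\beta$ of $F$.

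*Only level $k$ is used.* Let $\mathcal E$ be the event that
$$n/2\le\sum_i\varepsilon_i^2\le4n\qquad\text{and}\qquad\max_{g\in G_k}\xi_n(g-f)\le n/8.$$
The second condition fails with probability at most $|G_k|e^{-n/(512A^2)}$, so $P(\mathcal E^c)$ is exponentially small in $n$. On $\mathcal E$, we have $|Y-g_\beta|_n\le4A\sqrt n$ for all $\beta$, and $|Y-g|_n\ge\sqrt n/2$ for all $g$ in the convex hull of $G_k$. Work on $\mathcal E$, with $n$ so large that $r_k\le\sqrt n/4$.

Suppose $\hat\beta$ puts mass $\alpha>0$ on $(l,g)$ with $l>k$. Move this mass to an element of level $k$ with weight zero. The first term of $F$ increases by at most $8A\sqrt n(2A\sqrt n+r_l)\alpha$. The second decreases by at least $(\Lambda_l/\Lambda_k-1)\alpha$. Since $n<2^l$, (13) shows that $F$ decreases, a contradiction. Thus $g_{\hat\beta}$ lies in the convex hull of $G_k$.

Suppose next that $\hat\beta$ puts mass $\alpha>0$ on $(l,g)$ with $l<k$. Move it to $(k,g)$, which leaves $g_{\hat\beta}$ unchanged. Since $|Y-g_{\hat\beta}|_n-r_k\ge\sqrt n/4$, the first term of $F$ decreases by at least
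$$\tfrac12\sqrt n\,(r_k-r_{k-1})\,\alpha\ge2(1+\max w_k)\,\alpha.$$
The second increases by at most $(1+\max w_k)\alpha$. This is again a contradiction.

*Risk and overfit.* On $\mathcal E$, then, $\hat\beta$ minimizes
$$\big(|Y-g_\beta|_n-r_k\big)^2+\sum_gw_k(g)\beta_{k,g}$$
over the probability vectors on level $k$. At $\hat\beta$, the gradient of this function is a positive multiple of the gradient of
$$|Y-g_\beta|_n^2+\theta\sum_gw_k(g)\beta_{k,g},\qquad\text{where }\ \theta=\frac{|Y-g_{\hat\beta}|_n}{|Y-g_{\hat\beta}|_n-r_k}\in[1,2].$$
The latter function is convex, so $\hat\beta$ minimizes it as well. Thus $\hat\beta$ belongs to the set $\hat B$ of Theorem 1. By (3) and (10),
$$E\left[\left(\|g_{\hat\beta}-f\|^2+\Delta_n(g_{\hat\beta})_+\right)1_{\mathcal E}\right]\le C'B_k/n.$$
Moreover, $\|\hat f_n-f\|=\|g_{\hat\beta}-f\|$, and on $\mathcal E$,
$$\Delta_n(\hat f_n)\le\Delta_n(g_{\hat\beta})+\frac{2r_k|Y-g_{\hat\beta}|_n}{n}\le\Delta_n(g_{\hat\beta})+\frac{8Ar_k}{\sqrt n}.$$

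We always have $\|\hat f_n-f\|^2\le4A^2$ and $\Delta_n(\hat f_n)\le n^{-1}\sum_i\varepsilon_i^2$. These bounds make the contribution of $\mathcal E^c$ exponentially small, and they cover the finitely many small $n$. Together with (12), this proves both parts of Theorem 3.
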